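\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\clip}[1]{\left\langle #1\right\rangle}

\title[Branch--weight frontiers]
{How Discontinuous Must the Weights Be?\\
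Sharp Branch--Weight Frontiers for Deep ReLU Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A ReLU network with $W$ weights can approximate $s$-smooth functions of $d$ variables with error of order $W^{-2s/d}$, but no better than $W^{-s/d}$ if the weights depend continuously on the target. We determine how much discontinuity the faster rate needs. When the weight assignment may have $K$ continuous branches, the optimal worst-case error is
\[
E(W,K)\asymp\bigl(W\min\{K,W\}\bigr)^{-s/d}
\]
on every H\"older, Sobolev or Besov ball with $s/d>1/q-1/p$, where smoothness is measured in $L_q$ and error in $L_p$. Each binary decision therefore doubles the effective number of weights, and $\log_2W+O(1)$ decisions are necessary and sufficient for the fastest rate. At depth $D$ between a constant and $W^{1-\eta}$, the effective number is $W\min\{K,D\log W\}$. The main tool is a network memory that packs many integers into each weight and still varies continuously while some entries pass between integers. We also obtain sharp frontiers for fitting labels, for random seeds, and for superexpressive activations.
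\end{abstract}

\maketitle

\section{Problem and branching model}

Network approximation rates are usually stated in one of two regimes. If the weights are a continuous function of the target, no model with $W$ parameters beats $W^{-s/d}$ on a ball of smoothness $s$ \cite{DHM,Siegel24}. If they are an arbitrary function of the target, deep ReLU networks reach $W^{-2s/d}$ \cite{Y18,YZ,Siegel23}. The phase diagram of Yarotsky and Zhevnerchuk \cite{YZ} quantifies the depth and precision used by every rate in between. It records the weight assignment only as continuous or discontinuous, although discontinuity is the reason given there for expecting such networks to be hard to train. This leaves open \emph{how much discontinuity a given rate requires}.

We measure discontinuity by the number of continuous branches. The idea comes from Katende \cite{Katende}, who treats a $K$-valued message as a partition, prices each cell by a continuous width, and optimizes the worst cell. There the message describes a future linear task. Here it describes the target function, and the continuous state is the weight vector.

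Let $\Omega=[0,1]^d$, $s>0$ and $1\le p,q\le\infty$, with
\[
\alpha:=s/d>1/q-1/p.
\]
Let $F$ be the unit ball of a Besov space $B^s_{q,q'}(\Omega)$ with $1\le q'\le\infty$, of the Sobolev space $W^{s,q}(\Omega)$, or, for $q=\infty$, of the H\"older space of order $s$. We give $F$ the $L_p$ metric.

An architecture $\A$ is a directed acyclic graph with ReLU hidden units and one affine output. Its \emph{size} counts edges and biases, and its \emph{depth} is the length of its longest path. Weights $\theta$ give a function $R_\A(\theta)$. For a cell $S\subseteq F$, put
\[
\err_\A(S)=\inf_{\theta\text{ continuous on }S}\ \sup_{f\in S}\norm{f-R_\A(\theta(f))}_p .
\]
The frontier is
\begin{equation}\label{eq:def}
E(W,D,K)=\inf_{\A}\ \inf_{\substack{\Pcal\text{ partition of }F\\|\Pcal|\le K}}\ \max_{S\in\Pcal}\err_\A(S),
\end{equation}
where $\A$ has size at most $W$ and depth at most $D$. The cells are arbitrary sets. We write $E(W,K)=E(W,W,K)$ for unrestricted depth. By Lemma~\ref{lem:gate}, an equivalent model runs $K$ rules that are continuous on all of $F$ and keeps the best result.

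The two known regimes are $K=1$ and $K=\infty$. We determine the order of $E(W,K)$ for every $K$, with no logarithmic gap. The lower bound is a short reduction to classical widths. The upper bound is harder because the fast constructions store rounded data in the digits of a weight. Moving one digit continuously to its next value corrupts all less significant digits. With few branches, many entries must be in transit at once, at locations that depend on $f$.

Constants may depend on $d,s,p,q,q'$, but never on $W,D,K$. Logarithms have base two, $\{t\}$ is the fractional part, and $\clip{t}=t_+-(t-1)_+$ clips $t$ to $[0,1]$.

\section{Lower and upper frontiers}

Two standard properties of $F$ are used. First, fix $\varphi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[1/4,3/4]^d$. There is $c_0>0$ such that, for all $n=J^d$ with $J\ge1$ an integer and all $a\in[-1,1]^n$,
\begin{equation}\label{eq:bumps}
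f_a:=c_0n^{-\alpha}\sum_{i\in\{0,\dots,J-1\}^d}a_i\,\varphi(J\,\cdot-i)\in F.
\end{equation}
This holds because the derivatives of $f_a$ of any fixed order $j$ are $O(c_0J^{j-s})$.

Second, let $B$ be the cardinal B-spline of order $m=\floor s+3$, supported on $[0,m]$. Put $B_{\ell,i}(x)=\prod_\nu B(2^\ell x_\nu-i_\nu)$ for $i\in\{1-m,\dots,2^\ell-1\}^d$. There are $P_\ell\asymp2^{\ell d}$ such indices. Every $f$ in the unit ball of $B^s_{q,\infty}(\Omega)$ has an $L_q$-convergent expansion
\begin{equation}\label{eq:spline}
f=\sum_{\ell\ge0}\sum_ic_{\ell,i}B_{\ell,i},
\qquad \norm{c_\ell}_q\le CP_\ell^{1/q-\alpha}.
\end{equation}
This is the atomic decomposition of DeVore and Popov \cite[Section~5]{DP}. All the spaces above embed in $B^s_{q,\infty}(\Omega)$.

We begin with the lower-bound machinery. For a subset $F$ of a normed space $X$, the manifold width $\delta_n(F)$ is the infimum of $\sup_{f\in F}\norm{f-\Psi(\Phi(f))}$ over continuous maps $\Phi:F\to\R^n$ and $\Psi:\R^n\to X$.

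\begin{lemma}[Merging branches]\label{lem:gate}
Let $F$ be any subset of a normed space $X$, and let $R:\R^W\to X$ be continuous. Suppose $F=S_1\cup\dots\cup S_K$, and that continuous maps $\theta_k:S_k\to\R^W$ satisfy $\norm{f-R(\theta_k(f))}\le\eps$ on $S_k$. Then, for every $\eta>0$, there are $K$ continuous rules on all of $F$ whose best error is everywhere at most $\eps+2\eta$. Moreover,
\[
\delta_{K(W+1)}(F)\le\eps .
\]
\end{lemma}

\begin{proof}
For $g\in S_k$, choose a convex neighborhood $V_g$ of $\theta_k(g)$ on which $R$ stays within $\eta$ of $R(\theta_k(g))$. Choose $0<r_g\le\eta$ so that $\theta_k$ maps all points of $S_k$ within $2r_g$ of $g$ into $V_g$. Let $U_k\subseteq F$ be the union of the open balls with centers $g$ and radii $r_g$. Take a locally finite partition of unity $(\pi_g)$ on $U_k$ subordinate to these balls, and set $\tilde\theta_k=\sum_g\pi_g\theta_k(g)$.

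At $f\in U_k$, let $g$ be the active center with the largest radius. Every active center is within $2r_g$ of $g$, so $\tilde\theta_k(f)\in V_g$. Hence $\norm{f-R(\tilde\theta_k(f))}\le\eps+2\eta$.

Now take a partition of unity $(\rho_k)$ on $F$ with $\supp\rho_k\subseteq U_k$. Extend $\tilde\theta_k$ from $\supp\rho_k$ to $F$ by Tietze's theorem. These are the required rules. The encoder $(\rho_k,\tilde\theta_k)_{k\le K}$ and the decoder $\sum_k\rho_kR(\tilde\theta_k)$ have error at most $\eps+2\eta$. Let $\eta\to0$.
\end{proof}

The next two bounds are known \cite{DHM,Siegel24,Siegel23}. We include Siegel's arguments in the form needed here.

\begin{lemma}[Width and capacity]\label{lem:lower}
For the smoothness ball $F$, we have $\delta_n(F)\ge cn^{-\alpha}$ for all $n\ge1$. Every architecture of size $W$ and depth $D$ satisfies
\[
\sup_{f\in F}\inf_\theta\norm{f-R_\A(\theta)}_p\ge c\bigl(W\min\{D\log(2W),W\}\bigr)^{-\alpha}.
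\]
\end{lemma}

\begin{proof}
Choose $n'=J^d$ with $2n\le n'\le Cn$, and $n'$ linear forms on $\R^{n+1}$ of which any $n+1$ are independent. At most $n$ of them vanish at a unit vector $v$. By compactness there is $b>0$ such that at least $n'/2$ of them have modulus at least $b$ at every such $v$. Divide the forms by $b$ and clip them to $[-1,1]$. This gives an odd continuous map $v\mapsto a(v)$ with $\norm{f_{a(v)}}_p\ge\norm{f_{a(v)}}_1\ge cn^{-\alpha}$. By Borsuk--Ulam, any continuous encoder into $\R^n$ identifies some pair $\pm f_{a(v)}$. This proves the first claim.

The signs of the functions $R_\A(\theta)$ have VC dimension at most $V=CW\min\{D\log(2W),W\}$ \cite{GJ,BHLM}. Choose $n=J^d\asymp V$ so large that $n\ge16$ and Sauer's lemma allows at most $\exp(n/16)$ sign patterns on any $n$ points. Let $a$ be uniform on $\{\pm1\}^n$, and let $g_a$ be any network chosen for $f_a$.

Fix $z\in[1/4,3/4]^d$. By Hoeffding's inequality, $a$ is within Hamming distance $n/4$ of a given pattern with probability at most $\exp(-n/8)$. So, with probability at least $1/2$, the sign of $g_a$ is wrong at $n/4$ or more of the points $(i+z)/J$. The error at each such point is at least $c_0n^{-\alpha}$. Integration over $z$ gives $\mathbb E\norm{f_a-g_a}_1\ge2^{-d}c_0n^{-\alpha}/8$.
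\end{proof}

For the constructions we allow affine hidden units and maxima or minima of boundedly many values. Simulating these by ReLU units costs a constant factor and preserves continuity of the weights. We also use three familiar subnetworks \cite{BMM,BHLM,Y17,LSYZ}.

\begin{lemma}[Fixed subnetworks]\label{lem:gadgets}
Let $A\ge2$ and $e\ge1$ be integers. A network of size $O(Ae)$ and depth $O(e)$ can do each of the following.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For a given $\gamma\in(0,1]$, return the base-$A$ digits of $\floor y$ whenever $0\le y<A^e$ and $\{y\}\le1-\gamma$.
\item Return $\dist(y,\Z)$ for $0\le y\le A^e/2$.
\item Approximate a given polynomial on a given box within $O(A^{-2e})$. Here the constants depend on the polynomial and the box.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the leading digit is $\sum_{h=1}^{A-1}\clip{1+(y-hA^{e-1})/\gamma}$. Subtract its contribution and repeat.

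On $[0,1]$, the map $\Lambda(t)=\dist(At,2\Z)$ has $A$ linear pieces. Its $e$-fold iterate is $\dist(A^et,2\Z)$, which gives (b) after rescaling.

For (c), let $U(t)=t(1-t)$, and let $U_A$ be its piecewise linear interpolant at the multiples of $1/A$. Then $U=U_A+A^{-2}U\circ\Lambda$. Applying this identity $e$ times approximates squaring within $A^{-2e}$. Polarization gives products, and a fixed number of products gives the polynomial.
\end{proof}

The $K$ branches will round a real number at $K$ different thresholds. For $1\le k\le K$ and $t\in\R$, write $v=K\{t\}-(k-1)$ and define
\[
Q_k(t)=\floor t+\clip{3v-1},\qquad \chi_k(t)=\clip{3\min\{v,1-v\}}.
\]
Both functions are continuous and vanish at $0$. They satisfy
\begin{equation}\label{eq:round}
\floor t\le Q_k(t)\le\ceil t,\qquad
Q_k(t)\notin\Z\ \Rightarrow\ \chi_k(t)=1,\qquad
\sum_{k=1}^K\chi_k(t)\le1 .
\end{equation}
Thus an entry is in transit between integers on at most one branch. The next lemma is the main construction. It charges $O(1)$ weights for each entry in transit and packs the other nonzero entries about $L$ to a weight.

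\begin{lemma}[Continuous packed memory]\label{lem:memory}
Let $P,n,H,L,r,K$ be positive integers and let $u\ge0$. Put $G=\ceil{P/n}$, $\lambda=\ceil{\log(1+\max\{G,H\})}$, and
\[
Z_k=\Bigl\{z\in[0,H]^P:\ |\supp z|\le n,\ \ \sum_i\chi_k(z_i)\le u\Bigr\}.
\]
There is a one-input architecture $\A$ with
\begin{equation}\label{eq:memcost}
\text{size }\ O\bigl(u+n/L+2^r(L\lambda+r)\bigr),\qquad
\text{depth }\ O(1+L\lambda/r),
\end{equation}
and there are continuous weight assignments $\theta_1,\dots,\theta_K$ on $\R^P$ with the following property. For $z\in Z_k$, the function $R_\A(\theta_k(z))$ takes values in $[0,H]$, and
\[
R_\A(\theta_k(z))(i)=Q_k(z_i),\qquad i=1,\dots,P.
\]
The constants in \eqref{eq:memcost} are absolute.
\end{lemma}

\begin{proof}
Fix $k$. Since $Z_k$ is compact, Tietze's theorem lets us define the weights on $Z_k$ only. Put $y_i=Q_k(z_i)$ for $1\le i\le P$, and $y_i=0$ for all other integers $i$.

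\emph{Step 1: blocks that move with the data.}
Give position $i$ the mass
\[
\mu_i=\chi_k(z_i)+\clip{3Kz_i}/L\in[0,2],
\]
with $\mu_i=0$ outside $\{1,\dots,P\}$. If $y_i\notin\Z$, then $\mu_i\ge1$. If $y_i\ne0$, then $z_i>1/(3K)$, so $\mu_i\ge1/L$. Let $\mu$ be the measure on $[0,\infty)$ with density
\[
\frac1{LG}+2\sum_i\mu_i\mathbf 1_{[i-1/4,\,i+1/4]},
\]
and define $\xi_j$ by $\mu([0,\xi_j])=j$. The density lies in $[1/(LG),5]$ and depends continuously on $z$ in the uniform norm. Hence every $\xi_j$ is continuous in $z$, and
\begin{equation}\label{eq:knots}
1/5\le\xi_j-\xi_{j-1}\le LG .
\end{equation}
Also $\mu([0,P])\le u+2n/L$. The blocks $I_j=[\xi_{j-1},\xi_j]$ with $1\le j\le M:=\ceil{u+2n/L}$ therefore cover $[0,P]$.

\emph{Step 2: records.}
For integers $a,b$, consider the compact set
\[
Z_{j,a,b}=\{z\in Z_k:\ |\xi_{j-1}-a|\le3/4,\ |\xi_j-b|\le3/4\}.
\]
On this set, $a<i<b$ implies $[i-1/4,i+1/4]\subseteq I_j$. Since $\mu(I_j)=1$ and the background density is positive, $\sum_{a<i<b}\mu_i<1$. So all interior entries $y_i$, $a<i<b$, are integers, and fewer than $L$ of them are nonzero. By \eqref{eq:knots}, the integer $b-a-1$ is at most $LG$.

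List the nonzero interior positions together with $a+G,a+2G,\dots,a+LG$, in increasing order and without repetition. Call them $h_1,h_2,\dots$, and put $h_0=a$. Let $g_t=h_t-h_{t-1}\le G$. Let $v_t=y_{h_t}$ if $h_t<b$, and $v_t=0$ otherwise. Pad the list to length $2L$ with pairs $(g_t,v_t)=(0,0)$. Concatenating the $\lambda$-bit expansions of all $g_t$ and $v_t$ gives an integer $w<2^{4L\lambda}$. The \emph{record} is
\[
\omega=(a,b,y_a,y_b,w)\in\R^5 .
\]
It is continuous on $Z_{j,a,b}$. Indeed, $w$ depends only on the interior entries, which are continuous and integer-valued there, hence locally constant.

\emph{Step 3: the reader.}
Given a record, Lemma~\ref{lem:gadgets}(a) splits $w$ into $\ceil{4L\lambda/r}$ digits in base $2^r$. Each bit of a digit is a piecewise linear function of that digit with at most $2^r$ pieces. This yields all $g_t$ and $v_t$ in size $O(2^r(L\lambda+r))$ and depth $O(1+L\lambda/r)$. Compute the positions $h_t=a+g_1+\dots+g_t$ in consecutive groups of $r$, each directly from the last position of the preceding group. This takes size $O(Lr)$ and depth $O(1+L/r)$. Finally, output
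\[
\Gamma(\omega,x)=\max\Bigl\{(y_a-H|x-a|)_+,\ (y_b-H|x-b|)_+,\ \sum_t(v_t-H|x-h_t|)_+\Bigr\}.
\]
The network $\Gamma$ has fixed weights and is nonnegative on every input. On a record, $\Gamma(\omega,i)=y_i$ for all integers $a\le i\le b$.

\emph{Step 4: four registers per block.}
Fix $j$ and a parity pattern $\pi\in\{0,1\}^2$. The finitely many nonempty sets $Z_{j,a,b}$ with $(a,b)\equiv\pi\pmod2$ are pairwise disjoint. Tietze's theorem gives a continuous register $\omega_{j,\pi}:Z_k\to\R^5$ that equals the record on each of them. Define
\[
\rho_{j,\pi}=\clip{3-4\max\{\dist(\xi_{j-1},\pi_1+2\Z),\ \dist(\xi_j,\pi_2+2\Z)\}}.
\]
If $\rho_{j,\pi}(z)>0$, then $z$ lies in one of these sets and the register holds its record. For every $j$ and $z$, rounding both endpoints to nearest integers gives a $\pi$ with $\rho_{j,\pi}(z)=1$.

\emph{Step 5: sharing the readers.}
For the network input $x$, compute
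\[
\Delta_j=(\xi_{j-1}-x)_++(x-\xi_j)_+,\qquad
o_j=\clip{2-4\Delta_j},\qquad
\gamma_{j,\pi}=(\rho_{j,\pi}-4\Delta_j)_+ .
\]
Here $\Delta_j=\dist(x,I_j)$. The output is
\begin{equation}\label{eq:output}
\max_{c\in\Z/6\Z,\ \pi\in\{0,1\}^2}\
\min\Bigl\{H\sum_{j\equiv c}\gamma_{j,\pi},\ \ \Gamma\Bigl(\sum_{j\equiv c}o_j\,\omega_{j,\pi},\ x\Bigr)\Bigr\}.
\end{equation}
The numbers $\xi_j$ and $\rho_{j,\pi}$ enter as biases, and the coordinates of $\omega_{j,\pi}$ are edge weights. All other weights are constant. The weights are thus continuous in $z$. There are $24$ readers and $O(M)$ further weights, which gives \eqref{eq:memcost}.

By \eqref{eq:knots}, distinct blocks with congruent indices modulo $6$ are at distance at least $1$. If $\gamma_{j,\pi}>0$, then $\Delta_j<1/4$. In that case $o_j=1$, while $o_{j'}=\gamma_{j',\pi}=0$ for all other $j'\equiv j$. In particular, \eqref{eq:output} lies in $[0,H]$.

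Now let $x=i\in\{1,\dots,P\}$. If $\gamma_{j,\pi}>0$, the corresponding reader receives exactly the record of some $(a,b)$. We have $i>\xi_{j-1}-1/4\ge a-1$, and likewise $i<b+1$, so the reader returns $y_i$. A term of \eqref{eq:output} with no positive $\gamma_{j,\pi}$ is zero. Hence no term exceeds $y_i$. Choosing $j$ with $i\in I_j$ and $\pi$ with $\rho_{j,\pi}=1$ gives a term equal to $y_i$.
\end{proof}

We now store a multiscale expansion in such memories. Each target can spoil only a limited number of branches, however many are available.

\begin{proposition}[Few branches fail]\label{prop:upper}
Let $W,D,T,K$ be positive integers with $D\le W$ and $T\le D\log(2W/D)$. There are an architecture of size at most $C_*W$ and depth at most $C_*D$, and $K$ continuous weight assignments on $F$, such that for every $f\in F$ fewer than $T$ of them have error greater than $C(WT)^{-\alpha}$.
\end{proposition}

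\begin{proof}
Put $N=WT$, so that $N=O(W^2)$. Lowering $q$ enlarges $B^s_{q,\infty}(\Omega)$. We may therefore assume that $q\le p$, $q<\infty$, and $\beta:=1/q-1/p\in[0,\alpha)$. After scaling $F$, the constant in \eqref{eq:spline} is $1$. The B-splines form a partition of unity, so Jensen's inequality gives
\begin{equation}\label{eq:stable}
\Bigl\lVert\sum_ic_iB_{\ell,i}\Bigr\rVert_p\le CP_\ell^{-1/p}\norm c_p .
\end{equation}

\emph{Step 1: continuous coefficients.}
Level $\ell$ of \eqref{eq:spline} has $L_p$ norm $O(P_\ell^{\beta-\alpha})$. In particular, $F$ is totally bounded. Keeping only the levels with $P_\ell\le N^{\alpha/(\alpha-\beta)}$ costs $O(N^{-\alpha})$. Cover $F$ by finitely many open balls of radius $N^{-\alpha}$ with centers in $F$. Average the truncated coefficient arrays of the centers by a subordinate partition of unity. The resulting coefficients $c_\ell(f)$ are continuous in $f$, and they approximate $f$ within $O(N^{-\alpha})$. By convexity, $\norm{c_\ell(f)}_q\le P_\ell^{1/q-\alpha}$.

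\emph{Step 2: sparse layers.}
Let $\eta=(\alpha-\beta)/(2\alpha)$. Fix a retained level, and write $P=P_\ell$. Let $y$ be the positive part or the negative part of $c_\ell(f)$, so that $y\ge0$. Define
\[
\tau_j=P^{1/q-\alpha}2^{-j/q},\qquad
J=\begin{cases}\ceil{\log P},&P\le N,\\[2pt]
\max\{0,\floor{\log(N(N/P)^\eta)}\},&P>N.\end{cases}
\]
When $P\le N$, redefine the last threshold as $\tau_J=0$. For $1\le j\le J$, the layer
\[
y^{(j)}=\min\{y,\tau_{j-1}\}-\min\{y,\tau_j\}
\]
is continuous in $f$. Its entries lie in $[0,\tau_{j-1}]$, and at most $2^j$ of them are nonzero.

The layers sum to $y-\min\{y,\tau_J\}$. The remainder vanishes when $P\le N$. When $P>N$, its $\ell_p$ norm is at most $\norm y_q^{q/p}\tau_J^{1-q/p}\le P^{1/q-\alpha}2^{-J\beta}$. By \eqref{eq:stable}, discarding it costs at most
\[
CP^{\beta-\alpha}2^{-J\beta}\le CN^{-\alpha}(N/P)^{\alpha-\beta-\eta\beta}.
\]
The last exponent is positive, so these errors sum to $O(N^{-\alpha})$.

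Index the layers by $\iota=(\ell,j,\pm)$. Store each as the table
\[
z^\iota=H_\iota\,y^{(j)}/\tau_{j-1}\in[0,H_\iota]^{P_\ell},
\qquad n_\iota=2^j,\qquad H_\iota=\ceil{(N/n_\iota)^{\alpha+1}}.
\]
The choice of $J$ gives
\[
n_\iota\le2N,\qquad n_\iota/2\le P_\ell\le N(2N/n_\iota)^{1/\eta}.
\]
So there are $O(\log(4N/2^j))$ tables with a given $j$, and their word parameters in Lemma~\ref{lem:memory} satisfy $\lambda_\iota=O(\log(4N/2^j))$. With $\kappa_\iota=(n_\iota/N)^{1/2}$, it follows that
\begin{equation}\label{eq:sum}
\sum_\iota\lambda_\iota\kappa_\iota\le C\sum_{2^j\le2N}\log^2(4N/2^j)\,(2^j/N)^{1/2}\le C_1 .
\end{equation}
There are $O(\log^2(2W))$ tables in total.

Applying $Q_k$ to $z^\iota$ changes at most $n_\iota$ entries, each by at most $1$. By \eqref{eq:stable} and $n_\iota\le2P_\ell$, the resulting $L_p$ error is at most
\[
C\Bigl(\frac{n_\iota}{P_\ell}\Bigr)^{1/p}\frac{\tau_{j-1}}{H_\iota}
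\le\frac{CP_\ell^{\beta-\alpha}n_\iota^{-\beta}}{H_\iota}
\le\frac{Cn_\iota^{-\alpha}}{H_\iota}
\le CN^{-\alpha}\kappa_\iota^2 .
\]
By \eqref{eq:sum}, the total rounding error is $O(N^{-\alpha})$ on every branch.

\emph{Step 3: storage and failures.}
Apply Lemma~\ref{lem:memory} to each table, with
\[
u_\iota=C_1W\kappa_\iota,\qquad L_\iota=\ceil{T\kappa_\iota/\lambda_\iota},\qquad r=\ceil{\tfrac12\log(2W/D)}.
\]
Branch $k$ uses the $k$th assignment in every table. Call it \emph{bad} for $f$ if $\sum_i\chi_k(z_i^\iota)>u_\iota$ for some $\iota$. By \eqref{eq:round}, $\sum_k\sum_i\chi_k(z_i^\iota)\le n_\iota$. Table $\iota$ therefore makes fewer than $n_\iota/u_\iota=T\kappa_\iota/C_1$ branches bad. By \eqref{eq:sum}, fewer than $T$ branches are bad in total. On every other branch, all rounded tables are read exactly.

We have $n_\iota/L_\iota\le W\lambda_\iota\kappa_\iota$ and $L_\iota\lambda_\iota\le T\kappa_\iota+\lambda_\iota$. Since $2^r\le2\sqrt{2W/D}$ and $T\le D\log(2W/D)$, the memories have total size
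\[
O\bigl(W+2^rT+2^r\log^3(2W)\bigr)=O(W).
\]
They run in parallel. Their depth is $O(1+(T+\log(2W))/r)$, which is $O(D)$ because $T\le2Dr$ and $\log(2W)\le2r+D$.

\emph{Step 4: evaluation.}
Fix a table at level $\ell$. Split its indices by their residue $\varrho\in\{-m,\dots,0\}^d$ modulo $m+1$, and use one copy of the memory for each residue. For $x\in\Omega$, put
\[
t_\nu=\frac{2^\ell x_\nu-\varrho_\nu}{m+1}\ge0,\qquad i_\nu=\varrho_\nu+(m+1)\floor{t_\nu}.
\]
Only this index $i$ can contribute from the residue class. By the symmetry of $B$, its spline factor is
\begin{equation}\label{eq:factor}
\prod_\nu B\bigl((m+1)\{t_\nu\}\bigr)
=\prod_\nu B\Bigl(\frac m2+(m+1)\dist\Bigl(t_\nu+1-\frac m{2(m+1)},\,\Z\Bigr)\Bigr).
\end{equation}
If this factor is nonzero, then $i$ is a valid index and every $\{t_\nu\}$ is below $1-1/(m+1)$. Lemma~\ref{lem:gadgets}(a) then computes $i$, and its address in the table is an affine function of $i$. If the factor is zero, the computed address may be wrong, but the memory still returns a value in $[0,H_\iota]$. In both cases, the memory output times \eqref{eq:factor} is the correct contribution, up to the fixed scalar $\pm\tau_{j-1}/H_\iota$.

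Lemma~\ref{lem:gadgets}(b) computes the distances in \eqref{eq:factor} exactly. The spline $B(t)$ is a linear combination of the powers $(t-h)_+^{m-1}$, $0\le h\le m$. Each contribution is therefore $\pm\tau_{j-1}$ times a fixed polynomial in bounded, exactly computed quantities, one of which is the memory output divided by $H_\iota$.

Use Lemma~\ref{lem:gadgets} with $A=\ceil{\sqrt W}+1$. Both $2^\ell$ and $\tau_{j-1}$ are bounded by a fixed power of $2W$. Hence a sufficiently large constant $e$ covers all input ranges and makes the total error from part (c) at most $N^{-\alpha}$. These subnetworks have weights independent of $f$. They add constant depth and $O(\sqrt W\log^2(2W))=O(W)$ size. Summing all contributions completes the construction.
\end{proof}

\begin{theorem}[Branch--weight frontier]\label{thm:main}
There is a constant $D_0$ such that, for all integers $K\ge1$ and $D_0\le D\le W$,
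\begin{equation}\label{eq:bracket}
c\bigl(W\min\{K,D\log(2W),W\}\bigr)^{-s/d}
\le E(W,D,K)\le
C\bigl(W\min\{K,D\log(2W/D)\}\bigr)^{-s/d}.
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\boxed{E(W,K)\asymp\bigl(W\min\{K,W\}\bigr)^{-s/d}.}
\end{equation}
For fixed $\eta>0$ and $D_0\le D\le W^{1-\eta}$, with constants also depending on $\eta$,
\begin{equation}\label{eq:depth}
\boxed{E(W,D,K)\asymp\bigl(W\min\{K,D\log W\}\bigr)^{-s/d}.}
\end{equation}
\end{theorem}

\begin{proof}
The map $\theta\mapsto R_\A(\theta)$ is continuous into $L_p(\Omega)$. Lemmas~\ref{lem:gate} and~\ref{lem:lower} give
\[
E(W,D,K)\ge\delta_{K(W+1)}(F)\ge c(KW)^{-\alpha}.
\]
The capacity bound of Lemma~\ref{lem:lower} holds for every $K$. Together these prove the lower bound.

Take $D_0=\ceil{C_*}$, and apply Proposition~\ref{prop:upper} with
\[
W'=\floor{W/D_0},\qquad D'=\floor{D/D_0},\qquad T=\min\{K,\floor{D'\log(2W'/D')}\}.
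\]
Since $T\le K$, at least one rule succeeds on each $f$. Partition $F$ according to the first successful rule. As $W'T\ge cW\min\{K,D\log(2W/D)\}$, the upper bound follows. Setting $D=W$ gives \eqref{eq:main}. For $D\le W^{1-\eta}$ we have $\log(2W/D)\asymp\log W$, which gives \eqref{eq:depth}.
\end{proof}

The frontier can also be read as a count of decisions. Consider a binary decision tree whose internal nodes test the sign of a continuous functional of $f$. Each leaf applies a weight assignment that is continuous on the targets reaching it.

\begin{corollary}[Branches and decisions for a given accuracy]\label{cor:dual}
Let $W\ge D_0$ and $CW^{-2s/d}\le\eps\le W^{-s/d}$. The least number $K^*$ of branches, and the least height $b^*$ of a decision tree, that achieve error $\eps$ with $W$ weights satisfy
\[
\boxed{K^*\asymp\frac{\eps^{-d/s}}W,\qquad b^*=\log\frac{\eps^{-d/s}}W+O(1).}
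\]
For $0\le a\le1$, the rate $W^{-(1+a)s/d}$ thus takes $a\log W+O(1)$ decisions.
\end{corollary}

\begin{proof}
Inverting \eqref{eq:main} gives $K^*$. A tree of height $b$ has at most $2^b$ leaves, so $b^*\ge\log K^*$. Conversely, the rules in Proposition~\ref{prop:upper} are continuous on all of $F$, and so are their errors. Split the rules into two halves and compare the smallest error in one half with the smallest in the other. Repeating this finds the best of $K$ rules in $\ceil{\log K}$ tests.
\end{proof}

\section{Three demonstrations of the frontier}

Each example below takes a setting in which discontinuity is known to help and determines how much of it is needed.

\subsection{Memorization: from linear size to square-root size}

ReLU networks can memorize $n$ separated points with about $\sqrt n$ weights \cite{VYS}. Fix the inputs $1,\dots,n$, and ask that every label vector in $[0,1]^n$ be fitted within $1/4$ at each input. Let $W^*(n,K)$ be the least size that permits this when the map from labels to weights has $K$ continuous branches.

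\begin{proposition}[Label-fitting frontier]
For all $n,K\ge1$,
\[
\boxed{W^*(n,K)\asymp n/K+\sqrt n.}
\]
\end{proposition}

\begin{proof}
Multiply the labels by $4$ and apply Lemma~\ref{lem:memory} with $P=n$, $H=4$, $u=n/K$, $L=\ceil{\sqrt n}$ and $r=1$. By \eqref{eq:round}, the sets $Z_k$ cover $[0,4]^n$. Dividing the output by $4$ gives the upper bound.

Borsuk--Ulam on the boundary of the cube shows that $\delta_{n-1}([0,1]^n)\ge1/2$ in the maximum norm. Lemma~\ref{lem:gate} therefore forces $K(W+1)\ge n$. The network also shatters $n$ points, so $n\le CW^2$ \cite{GJ}.
\end{proof}

A single continuous rule needs linear size. About $\frac12\log n$ decisions recover the entire square-root saving.

\subsection{Random seeds: the price of confidence}

Suppose a procedure draws one of $K$ seeds uniformly and runs the continuous rule attached to that seed. It does not compare different runs.

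\begin{proposition}[Seed frontier]
Let $0<\gamma\le1/2$, $W\ge D_0$ and $CW^{-2s/d}\le\eps\le cW^{-s/d}$. The least number of seeds for which $W$ weights approximate each $f\in F$ within $\eps$ with probability at least $1-\gamma$ is
\[
\boxed{K\asymp\frac{\eps^{-d/s}}{\gamma W}.}
\]
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:upper} with size and depth parameters both equal to $\floor{W/D_0}$. Take $T\asymp\eps^{-d/s}/W$ large enough to give error $\eps$, and $K=\ceil{T/\gamma}$. Fewer than $T\le\gamma K$ seeds fail on any target.

Conversely, any fixed set of $\floor{\gamma K}+1$ seeds contains a successful one for every target. Theorem~\ref{thm:main} gives $\floor{\gamma K}+1\ge c'\eps^{-d/s}/W$. The right side is at least $2$ when $c$ is small. Hence $\gamma K\ge c'\eps^{-d/s}/(2W)$.
\end{proof}

\subsection{Superexpressive activations: no saturation}

Maiorov and Pinkus \cite{MP} constructed a continuous activation for which one fixed architecture, of some size $W_0$, is dense in $C([0,1]^{d+1})$. Let $\sigma$ be any continuous activation with this property, and define $E_\sigma(W,K)$ as in \eqref{eq:def}, with unrestricted depth. The number of weights alone now imposes no limit on accuracy. Counting branches restores a limit, on every compact class.

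\begin{proposition}[Product law]
Let $F$ be any compact subset of $C(\Omega)$, or of $L_p(\Omega)$ with $p<\infty$. For all integers $K,u\ge1$,
\[
\boxed{\delta_{K(uW_0+1)}(F)\le E_\sigma(uW_0,K)\le\delta_{Ku-1}(F).}
\]
\end{proposition}

\begin{proof}
The lower bound is Lemma~\ref{lem:gate}. For the upper bound, take a continuous encoder $\Phi$ and decoder $\Psi$ through $\R^{Ku-1}$, and let $\eta>0$. By compactness, we can rescale the latent space so that $\norm{\Psi(v)-\Psi(\Phi(f))}\le\eta$ whenever $\norm{v-\Phi(f)}_\infty\le1$.

By \eqref{eq:round}, for each $f$ there is a $k$ such that $y=Q_k(\Phi(f))$ has at most $u-1$ noninteger coordinates. Assign $f$ to the first such branch. The points $y$ lie in a finite subcomplex $Y$ of the unit cubical grid, of dimension at most $u-1$.

Let $b_v(y)$ be the coordinates of $y$ in the barycentric subdivision of $Y$. Each vertex $v$ is the center of a face; call the dimension of that face the type of $v$. The vertices with $b_v(y)>0$ have distinct types and are within distance $1$ of $\Phi(f)$. The closed sets $Y_v=\{b_v\ge1/(2u)\}$ are therefore disjoint for distinct vertices of one type. Give all vertices distinct labels $a_v\in[0,1]$. For each type $t$, Tietze's theorem gives a continuous $w_t:Y\to[0,1]$ equal to $a_v$ on $Y_v$ for every $v$ of type $t$. Since some $b_v(y)$ is at least $1/u$, we can normalize the numbers $(b_v-1/(2u))_+$ to sum to one. Let $\rho_t$ be their total over type $t$.

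Continuous functions are dense in the ambient space, and we can interpolate between the finitely many labels. Hence there is one $\sigma$-network $g$ of size $W_0$ with $\norm{g(a_v,\cdot)-\Psi(v)}\le\eta$ for every $v$. The function
\[
\sum_{t=0}^{u-1}\rho_t(y)\,g(w_t(y),\cdot)
\]
is then within $2\eta$ of $\Psi(\Phi(f))$. Absorb $w_t$ into the biases and $\rho_t$ into the output weights. The resulting network has size at most $uW_0$, and its weights are continuous on each branch. Let $\eta\to0$.
\end{proof}

On a H\"older ball, $\delta_n(F)\asymp n^{-s/d}$. Hence $E_\sigma(W,K)\asymp(KW)^{-s/d}$ for all $K$ and all $W\ge2W_0$. A universal network of fixed size thus needs order $\eps^{-d/s}$ branches to reach error $\eps$. The saturation at $K\asymp W$ in \eqref{eq:main} comes from the capacity of ReLU networks.

\section{Relation to existing theory and extent of the new result}

Yarotsky first quantified the gain from unrestricted weight selection \cite{Y17b} and then found the doubled rate \cite{Y18}. That rate was extended to higher smoothness \cite{YZ,LSYZ} and to Sobolev and Besov balls \cite{Siegel23,Yang}. Optimal width--depth rates on H\"older classes are in \cite{SYZ,Nagler}, and \cite{DHP} surveys the tension between these rates and stability. The continuous barrier is due to DeVore, Howard and Micchelli \cite{DHM}; see Siegel \cite{Siegel24} for the full Besov range. These results concern $K=1$ or $K=\infty$, and we claim no priority for either endpoint.

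Counting branches goes back to Smale's topological complexity \cite{Smale}. The optimized partition in \eqref{eq:def}, and its inversion into bits, follow Katende \cite{Katende}. In that paper each cell costs a rank, and a rank factorization attains the cost. The closest results with target-dependent decisions concern measurements. Krieg, Novak and Ullrich \cite{KNU} learn a vector in $\R^n$ from $\ceil{\log n}+1$ adaptive continuous measurements, and Ullrich \cite{Ullrich} proves a lower bound matching this within one measurement. There too one decision doubles the reachable dimension, but the decoder is unrestricted. On a H\"older ball, combining the coloring of \cite{KNU} with \cite{YZ} gives locally constant weights on order $\eps^{-d/s}$ branches. For $K\le W$, this does not improve on a single continuous rule. Corollary~\ref{cor:dual} uses a factor $W$ fewer branches, reaches the fastest rate at $K\asymp W$, and shows that this count is optimal.

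Several ingredients of the construction are borrowed. Bit extraction is from \cite{BMM,BHLM}. Gap coding of sparse multiscale coefficients is from \cite{Siegel23}, and the use of B-spline expansions in ReLU networks follows \cite{Suzuki}. Staggered grids are classical in dimension theory \cite{Ostrand}, and a randomly shifted grid appears in \cite[Remark~5]{KNU}. Placing knots at equal increments of a measure is standard in free-knot approximation \cite{DeVore98}. The new parts are the continuous memory of Lemma~\ref{lem:memory} and the resulting dependence on $K$. We know of no earlier work that formulates or determines this dependence.

\section{Scope and conclusion}

The frontier concerns worst-case approximation with real weights and exact access to the target. It does not bound the modulus of continuity of a branch, and the packed weights can be very large. It also does not assert that gradient descent finds these weights. The law \eqref{eq:main} is sharp for all $K$. With a depth constraint, the two sides of \eqref{eq:bracket} can differ by a logarithmic factor when $K$ is large, $D=W^{1-o(1)}$ and $D=o(W)$. The same gap occurs in the VC bounds of \cite{BHLM}.

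Within this model, the continuous and discontinuous phases are the ends of a single scale. Branches multiply the effective number of weights until the capacity of the network is reached, so logarithmically many decisions account for the whole doubled rate. Natural next questions are the frontier with a prescribed Lipschitz constant on each branch, the limiting case $s/d=1/q-1/p$, and whether a standard optimizer with few restarts can attain the bound.

\end{document}
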